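# An efficient Bernstein–von Mises theorem for every M/G/1 queue observed through its marked departure process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an M/G/1 queue of which one sees only the departure times and the numbers of customers left behind. For this experiment, von Rohrscheidt and Wichelhaus gave a posterior normality theorem for the Laplace–Stieltjes transform of the service time distribution in steady state. We prove posterior normality for the distribution function itself, in the supremum norm, under the exact posterior of a Dirichlet process prior. The limiting covariance attains the semiparametric efficiency bound, and credible bands have asymptotically exact coverage. The theorem holds for every arrival rate, every service time distribution and every initial state. It needs no stability, smoothness or moment assumption.

## 1 Introduction

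Many service systems can be watched only at their exit. An observer there who wants a credible band for the service time distribution needs to know whether the band has its nominal frequentist coverage, and whether it wastes information. A Bernstein–von Mises theorem with the efficient covariance answers both questions.

In Bayesian queueing theory such results begin with Conti (1999), who treated the discrete-time Geo/G/1 queue. Von Rohrscheidt and Wichelhaus (2017a) treated the M/G/1 queue with observed interarrival and service times. The same authors (2017b) then considered the marked departure process, and Theorem 4.7 of that paper, on posterior normality, is the result we improve. Other work on incompletely observed M/G/1 queues is parametric (Shestopaloff and Neal, 2014) or gives frequentist estimators from workload data (Hansen and Pitts, 2006; Jacobovic and Kobzantsev, 2026).

The theorem of von Rohrscheidt and Wichelhaus (2017b) has three limitations. First, it concerns only a transform: their prior is placed on the law of the number of arrivals during a service, and a draw from it need not correspond to a service time distribution. Second, it assumes steady state and treats the interdeparture times as independent exponential variables, which is correct only for exponential service (Disney, Farrell and de Morais, 1973). Third, its limiting variance is infinite at arguments above twice the arrival rate unless the service time has an exponential moment.

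We keep their model and data, place a Dirichlet prior on the service time distribution $G$, and use the exact likelihood. A departure that follows no idle period reveals a service time, while any other departure gives indirect information about one. The theorem of Lo (1983) applies if the indirect observations are discarded, but this is strictly inefficient in every stable queue with nonconstant service. Efficient frequentist estimation from independent direct and indirect samples was studied by Vardi and Zhang (1992), Bickel and Ritov (1993) and van der Vaart (1994), and the form of our information operator comes from that literature. The posterior based on all observations is not conjugate, so the theorems of Kim and Lee (2004) and Ray and van der Vaart (2021) do not cover it. The theorem of Franssen, Nguyen and van der Vaart (2024) for Dirichlet mixtures concerns a Euclidean parameter, with the mixing distribution as a nuisance.

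Our main result is Theorem 4.6. Let $G_0$ be the true distribution and $\hat G_n$ the posterior mean after $n$ departures. For **every** M/G/1 queue, the posterior law of $\sqrt n(G-\hat G_n)$ and the sampling law of $\sqrt n(\hat G_n-G_0)$ converge in the supremum norm to the same Gaussian process, and no regular estimator has a more concentrated limit. We know of no earlier efficient Bernstein–von Mises theorem for this experiment, even under restrictions on $G_0$.

Several ideas in the proof are borrowed. Integration by parts under the posterior, combined with Stein's method, was used for semiparametric Bernstein–von Mises theorems by Rosa (2026). Our version rests on the quasi-invariance of the gamma process (Tsilevich, Vershik and Yor, 2001). We transfer exponential bounds from a Bayesian joint law to the true law, as in Schwartz (1965) and Kleijn (2021), and we use the exact linearity of expected scores in mixture models, as in van der Laan (1995). The new steps are the inversion of the information operator on every $L^p$ and a blockwise linearization of the posterior. Together they remove all conditions on $G_0$.

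Section 2 derives the likelihood and Section 3 the posterior. Section 4 treats the information operator, consistency and normality, in that order.

## 2 The queueing model and the observations

Customers arrive at a single server according to a Poisson process of rate $\lambda>0$. The waiting room is unlimited, and service times are i.i.d. with law $G$ on $(0,\infty)$. We write $G(t)=G((0,t])$ and $G\varphi=G(\varphi)=\int\varphi\,dG$, and $|\nu|$ for the total mass of a measure $\nu$.

Let $0=T_0<T_1<\cdots$ be successive departure instants, and let $X_i$ be the number of customers left behind at $T_i$. The data are
$$X_0,\ (T_1,X_1),\dots,(T_n,X_n).\tag{O}$$
We condition throughout on $X_0$, which is arbitrary. With $D_i=T_i-T_{i-1}$,
$$X_i=(X_{i-1}-1)^++A_i,\qquad D_i=S_i+E_i1\{X_{i-1}=0\}.\tag{2.1}$$
Here the triples $(S_i,A_i,E_i)$ are i.i.d. The service time $S_i$ has law $G$. Given $S_i$, the number $A_i$ of arrivals during that service is Poisson with mean $\lambda S_i$. The potential idle time $E_i$ is exponential with rate $\lambda$ and independent of $(S_i,A_i)$. By (2.1), $A_i$ is observed.

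If $X_{i-1}>0$, we call $D_i$ a *direct observation*. We list these as $U_1,U_2,\dots$. If $X_{i-1}=0$, we call $(D_i,A_i)$ an *indirect observation*. We list these as $Y_1,Y_2,\dots$, and write $V_j$ for the hidden service time behind $Y_j$. Given $V_j=s$, the density of $Y_j$ at $y=(z,a)$ is
$$k_y(s)=\lambda e^{-\lambda z}\frac{(\lambda s)^a}{a!}1\{s\le z\},$$
where $dy$ denotes Lebesgue measure times counting measure. The sets $\{s:k_y(s)>v\}$ are intervals, and summation over $a$ gives
$$\int\sup_{s\in(b,b']}k_y(s)\,dy\le\int_b^\infty\lambda e^{-\lambda(z-z\wedge b')}dz=1+\lambda(b'-b).\tag{2.2}$$

Let $m_n$ and $r_n=n-m_n$ be the numbers of direct and indirect observations in (O). The number of arrivals in $(0,T_n]$ is $\Lambda_n=r_n+\sum_{i\le n}A_i=n+X_n-X_0$. Multiplying the transition laws shows that, up to a factor free of the parameters, the likelihood is
$$\lambda^{\Lambda_n}e^{-\lambda T_n}\prod_{i\le m_n}G(dU_i)\prod_{i\le n:\,X_{i-1}=0}\int_{(0,D_i]}s^{A_i}G(ds).\tag{2.3}$$

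The process (2.1) can be built from two independent i.i.d. sequences, one for each type of departure, by always taking the next unused term of the appropriate sequence. We therefore regard $(U_i)_{i\ge1}$ and $(V_j,Y_j)_{j\ge1}$ as independent infinite i.i.d. sequences.

Let $(\lambda_0,G_0)$ be the true parameter, and put
$$\rho=\lambda_0\int s\,G_0(ds)\in(0,\infty],\qquad\theta=\min(\rho,1).$$

**Lemma 2.1.** *Almost surely $\theta_n:=m_n/n\to\theta$. If $\rho\le1$ then $X_n/n\to0$, and if $\rho>1$ then $r_n$ is bounded, almost surely.*

*Proof.* If $\rho\le1$, then $X_n\le X_0+1+\max_{k\le n}\sum_{k<i\le n}(A_i-1)=o(n)$ by the strong law. Now use $m_n=X_0-X_n+\sum_{i\le n}A_i$. If $\rho>1$, then $X_n\ge\sum_{i\le n}(A_i-1)\to\infty$. ∎

## 3 Prior assignments

We take $\lambda$ and $G$ independent under the prior. By (2.3) they remain independent under the posterior.

### 3.1 Prior for the arrival rate

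A $\mathrm{Gamma}(a_1,a_2)$ prior gives the posterior $\mathrm{Gamma}(a_1+\Lambda_n,a_2+T_n)$. Its mean $\hat\lambda_n$ tends to $\lambda_0$ almost surely, by the strong law for the Poisson process. Since $\Lambda_n\to\infty$, the posterior law of $\sqrt{\Lambda_n}(\lambda-\hat\lambda_n)$ tends almost surely to $\mathcal N(0,\lambda_0^2)$.

### 3.2 Prior for the service time distribution

Let $G$ have the Dirichlet prior $\mathrm{DP}(\alpha)$, where $\alpha$ is a finite measure on $(0,\infty)$ with $\alpha((0,t])>0$ for all $t>0$. This condition serves only to define the posterior for all data.

Write $m=m_n$, $r=r_n$, $\beta=\alpha+\sum_{i\le m}\delta_{U_i}$ and $N=|\alpha|+n$. For each fixed sequence of marks, the direct observations enter (2.3) as a sample from $G$. Conjugacy (Ferguson, 1973) followed by Bayes' formula gives the posterior
$$\Pi_n(dG)\propto\prod_{j\le r}G(k_{Y_j})\ \mathrm{DP}(\beta)(dG).\tag{3.1}$$
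The value of $\lambda$ in $k$ cancels from (3.1), so from now on we use $\lambda_0$ there. Put
$$G(\varphi\mid y)=G(\varphi k_y)/G(k_y),\qquad 0/0=0.$$

We extend $\Pi_n$ by latent service times $\sigma_1,\dots,\sigma_r$ which, given $G$, are independent with laws $G(\cdot\mid Y_j)$. Conjugacy gives the usual description (Antoniak, 1974):
$$G\mid\sigma\sim\mathrm{DP}\Big(\beta+\sum_j\delta_{\sigma_j}\Big),\qquad
\Pi_n\big(\sigma_j\in ds\mid(\sigma_i)_{i\ne j}\big)\propto k_{Y_j}(s)\Big(\beta+\sum_{i\ne j}\delta_{\sigma_i}\Big)(ds).\tag{3.2}$$

For bounded Borel $\varphi$ define the linear form $Z$ and the quadratic form $\Omega$ by
$$Z(\varphi)=\frac1{\sqrt n}\Big[N\,G\varphi-\beta\varphi-\sum_jG(\varphi\mid Y_j)\Big],\qquad
\Omega(\varphi)=\frac1n\Big[N\operatorname{Var}_G\varphi-\sum_j\operatorname{Var}_{G(\cdot\mid Y_j)}\varphi\Big].$$

**Lemma 3.1.** *Let $Z=Z(\varphi)$ and $\Omega=\Omega(\varphi)$. For every continuously differentiable $f$,*
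$$\Pi_n[Zf(Z)]=\Pi_n[\Omega f'(Z)].\tag{3.3}$$
*In particular $\Pi_nZ=0$, and for even $p\ge2$,*
$$\|Z\|_{L^p(\Pi_n)}^2\le(p-1)\|\Omega\|_{L^{p/2}(\Pi_n)}\le(p-1)\tfrac Nn\sup|\varphi|^2.\tag{3.4}$$

*Proof.* Under $\mathrm{DP}(\beta)$ we have $G=\Gamma/|\Gamma|$, where $\Gamma$ is the gamma process with $\mathbb Ee^{-\Gamma h}=e^{-\beta\log(1+h)}$. The mass $|\Gamma|$ is a gamma variable independent of $G$. Comparing Laplace functionals shows that the law of $e^{u\varphi}\Gamma$ has density $\exp(-u\beta\varphi+\Gamma(1-e^{-u\varphi}))$ with respect to the law of $\Gamma$.

Put $G^u=e^{u\varphi}G/G(e^{u\varphi})$. Integrating out $|\Gamma|$ gives, for bounded $F$,
$$\mathbb EF(G^u)=e^{-u\beta\varphi}\,\mathbb E\big[F(G)\,G(e^{-u\varphi})^{-|\beta|}\big].$$
Take $F(G)=f(Z)\prod_jG(k_{Y_j})$ and differentiate at $u=0$. All derivatives involved are bounded. The derivative of $\log G^u(k_y)$ is $G(\varphi\mid y)-G\varphi$, and that of $Z$ is $\sqrt n\,\Omega$. The right side has derivative $\mathbb E[F(G)(|\beta|G\varphi-\beta\varphi)]$. Rearranging gives (3.3). For (3.4), take $f(x)=x^{p-1}$ and apply Hölder's inequality. ∎

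## 4 Inference

### 4.1 The estimator and the information operator

Our estimator is the posterior mean $\hat G_n(t)=\Pi_n[G(t)]$. Its limiting covariance is expressed through the following operators.

Let $(S,Y)$ have the true law of $(V_1,Y_1)$, and let $S'$ be a conditionally independent copy of $S$ given $Y$. The first coordinate of $Y$ equals $S+E=S'+E'$, where $E$ and $E'$ are exponential, $E$ is independent of $S$, and $E'$ is independent of $S'$. The density of $Y$ is $p_0(y)=G_0(k_y)$. Define
$$K\varphi(y)=G_0(\varphi\mid y),\qquad P\varphi(s)=\int K\varphi(y)\,k_y(s)\,dy,\qquad J_\vartheta=\vartheta\,\mathrm{id}+(1-\vartheta)P.$$
For bounded Borel $\varphi$ these formulas make sense at every point. We have $P=K^*K$ and $P\varphi(S)=\mathbb E[\varphi(S')\mid S]$, and both $K$ and $K^*$ contract all $L^p$ norms. Thus $J_\vartheta$ is self-adjoint on $L^2(G_0)$, fixes constants, and satisfies $\vartheta\le J_\vartheta\le1$. Put
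$$\Sigma_\vartheta(f,g)=G_0(f\,J_\vartheta^{-1}g)-G_0f\,G_0g.$$

The Neumann series bounds $J_\vartheta^{-1}$ on $L^\infty$ only when $\vartheta>1/2$. The following substitute holds at every load. We write $\|\cdot\|_p$ for $L^p$ norms, taken under $G_0$ for functions of a service time.

**Lemma 4.1.** *For $1<p<\infty$ and $\vartheta_0>0$, the operators $J_\vartheta^{-1}$, $\vartheta_0\le\vartheta\le1$, are uniformly bounded on $L^p(G_0)$.*

*Proof.* By duality we may assume $p\ge2$. Write $J=J_\vartheta$ and $\lambda=\lambda_0$, and assume $\vartheta<1$. It suffices to prove $\|\varphi\|_p\le C\|J\varphi\|_p$ for bounded $\varphi$, uniformly in $\vartheta$. This estimate extends to $L^p$ by density, and invertibility follows by the method of continuity from $J_1=\mathrm{id}$.

*Step 1: functions vanishing outside $(0,x]$.* The kernel of $K$ is $w(s,y)=k_y(s)/p_0(y)$. By (2.2),
$$\mathbb E\iint_{s\le x}w^2\,G_0(ds)\,p_0(y)\,dy\le\int\sup_{s\le x}k_y(s)\,dy<\infty.$$
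The operator with kernel $w1\{w>t,\,s\le x\}$ therefore has $L^2$ norm tending to zero as $t\to\infty$. Its $L^\infty$ norm is at most one, so its $L^p$ norm also tends to zero by interpolation. For large $t$ we obtain $\|P\varphi\|_p\le\|K\varphi\|_p\le\frac{\vartheta_0}2\|\varphi\|_p+t\|\varphi\|_1$. Hence
$$\|\varphi\|_p\le2\vartheta_0^{-1}\|J\varphi\|_p+C_x\|\varphi\|_2.\tag{4.1}$$

*Step 2: functions vanishing outside $B=[x,x+2R]$, with $R$ fixed and $x$ large.* Put $\pi_a=\min_{s\in B}e^{-\lambda s}(\lambda s)^a/a!$. The minimum is attained at an endpoint. So $\varepsilon=1-\sum_a\pi_a$ is the total variation distance between the Poisson laws with means $\lambda x$ and $\lambda(x+2R)$, and $\varepsilon\to0$ as $x\to\infty$. Define
$$\tilde k_y(s)=\lambda e^{-\lambda(z-s)}\pi_a1\{s\le z,\ s\in B\}\le k_y(s),\qquad\tilde K\varphi(y)=\frac{G_0(\varphi\tilde k_y)}{p_0(y)},\qquad\tilde P=\tilde K^*\tilde K.$$
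The operator $K1_B-\tilde K$ has norm at most $\varepsilon$ on $L^1$ and at most one on $L^\infty$. By interpolation and duality,
$$\|1_BP1_B-\tilde P\|_{L^p\to L^p}\le\varepsilon^{1/p}+\varepsilon^{1-1/p}.$$

The positive contraction $\tilde P$ obeys a domination principle, as kernels of ultrametric type do (cf. Dellacherie, Martínez and San Martín, 2014). To prove it, write $\tilde P\varphi(s)=1_B(s)e^{\lambda s}u_\varphi(s)$, where
$$u_\varphi(s)=\int_s^\infty\kappa F_\varphi\,dz,\qquad F_\varphi(z)=\int_{B\cap(0,z]}\varphi(s)e^{\lambda s}G_0(ds),\qquad\kappa(z)=\lambda^2e^{-2\lambda z}\sum_a\frac{\pi_a^2}{p_0(z,a)}.$$
We set $\kappa=0$ where $F_1=0$. Since $\kappa F_1\le\lambda e^{-\lambda z}$, the function $u_\varphi$ is Lipschitz and vanishes at infinity. Thus $u_\varphi^+(s)=\int_s^\infty\kappa F_\varphi1\{u_\varphi>0\}\,dz$, and Fubini's theorem gives
$$G_0\big(\varphi\,(\tilde P\varphi)^+\big)=\int\kappa F_\varphi^2\,1\{u_\varphi>0\}\,dz\ge0.\tag{4.2}$$

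Now let $f=\vartheta\varphi+(1-\vartheta)\tilde P\varphi$ and $g=|f|/\vartheta$. On the set $\{\tilde P(\varphi-g)>0\}$ we have $\tilde P\varphi>0$, and hence $\varphi-g<0$. By (4.2), applied to $\varphi-g$, this set is null. The same argument applies to $-\varphi$, so $|\tilde P\varphi|\le\tilde P|f|/\vartheta$. It follows that $\|\varphi\|_p\le\vartheta^{-2}\|f\|_p$. For $x\ge x_0(R)$ the perturbation $1_BP1_B-\tilde P$ has norm at most $\vartheta_0^2/2$, and then
$$\|\varphi\|_p\le2\vartheta_0^{-2}\|J\varphi\|_p.\tag{4.3}$$

*Step 3: patching.* Let $\chi_k(s)=(1-|s/R-k|)^+$ for $k\ge0$. Then $\sum_k\chi_k=1$, $\max_k\chi_k\ge1/2$, and $\sum_k|\chi_k(s)-\chi_k(s')|\le2|s-s'|/R$. Since $|S-S'|\le E+E'$,
$$\sum_k|P(\chi_k\varphi)-\chi_kP\varphi|(S)\le\frac2R\,\mathbb E\big[(E+E')|\varphi(S')|\,\big|\,S\big].$$
The right side has $L^p$ norm at most $C_p\|\varphi\|_p/R$. For the term with $E$, use the conditional Hölder inequality and the independence of $E$ and $S$. For the term with $E'$, use the independence of $E'$ and $S'$.

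Apply (4.1) to the finitely many $\chi_k\varphi$ with $(k-1)R<x_0(R)$, apply (4.3) to the others, and take the $\ell^p$ norm over $k$. This gives
$$\tfrac12\|\varphi\|_p\le2\vartheta_0^{-2}\big(\|J\varphi\|_p+C_p\|\varphi\|_p/R\big)+C_R\|\varphi\|_2.$$
Choose $R$ large and use $\|\varphi\|_2\le\vartheta_0^{-1}\|J\varphi\|_2\le\vartheta_0^{-1}\|J\varphi\|_p$. ∎

### 4.2 Posterior consistency

We derive consistency from an expansion that is accurate enough to give normality as well. Put
$$L=n^{1/3},\qquad\Delta=(\log n)^2.$$
We first work with deterministic sample sizes $m+r=n$. Call $m$ *admissible* if $m\ge\theta n/2$ and either $\rho<\infty$ or $r\le L$. Let $\Pi$ be the posterior (3.1) for these sizes, and write $J=J_{m/n}$. Probabilities refer to the true law of the two sequences, followed by a draw of $(G,\sigma)$ from $\Pi$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-p})$ for every $p$. Following Erdős, Knowles and Yau (2013), we write $\xi\prec a_n$, or $\xi=O_\prec(a_n)$, if $|\xi|\le n^\epsilon a_n$ w.o.p. for every $\epsilon>0$. The moments of all variables below grow at most polynomially in $n$. So, for $a_n$ a power of $n$, this is equivalent to $\|\xi\|_p=O(n^\epsilon a_n)$ for all $p$ and $\epsilon$. In particular, such bounds survive conditional expectations and maxima over polynomially many variables.

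Constants, including those in $\lesssim$ and $\prec$, may depend on $\lambda_0,G_0,\alpha,p,\epsilon$. They do not depend on the admissible $m$ or on the deterministic sets and test functions considered. By Lemma 2.1, a union bound over $m$ and the Borel–Cantelli lemma, a statement about the data that holds w.o.p. holds almost surely at $m=m_n$ for all large $n$.

Let $\mathcal I_n$ consist of $\emptyset$, $(0,\infty)$, and the intervals $(0,t_k)$ and $(0,t_k]$, where $t_k$ is the $k/n$-quantile of $G_0$ and $0<k<n$. Every interval with left endpoint $0$ lies between two members of $\mathcal I_n$ whose $G_0$-masses differ by at most $1/n$. For $(0,t]$ we denote the smaller one by $I_t$.

Let the weights $W_i$ be either all equal to one or independent standard exponentials. Then w.o.p., simultaneously for all intervals $I$,
$$\tfrac12mG_0(I)-\Delta\le\sum_{i\le m}W_i1_I(U_i)\le2mG_0(I)+\Delta.\tag{4.4}$$
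Indeed, the sum $\xi$ satisfies $\mathbb Ee^{\xi/2}\le e^{mG_0(I)}$ and $\mathbb Ee^{-\xi}\le e^{-mG_0(I)/2}$. Apply Markov's inequality to the $O(n^2)$ differences of members of $\mathcal I_n$, and sandwich a general interval between two of them.

In the next two lemmas we assume $\rho<\infty$. Choose *cuts* $b_0=0$ and $b_k=b_1+(k-1)L$, with $b_1\in[L,2L]$, such that
$$\sum_{k\ge1}G_0([b_k-\Delta,b_k+\Delta])\le\frac{2\Delta}L\,G_0([L-\Delta,\infty))\lesssim\frac{\Delta}{L^2}=\frac{\Delta L}n.$$
Such a $b_1$ exists by averaging over $[L,2L]$. The intervals $(b_k,b_{k+1}]$ are the *blocks*. Since $|S-S'|\le\max(E,E')$, every cut $b$ satisfies
$$\mathbb P\big(1\{S\le b\}\ne1\{S'\le b\}\big)\lesssim\Delta L/n.\tag{4.5}$$
The *margin* of a cut $b>0$ is $\mathcal M_b=[b-\Delta,u_b)$, where $u_b=\min\{U_i:i\le m,\ U_i\ge b+\Delta\}$ and $\min\emptyset=\infty$. We put $\mathcal M_0=\emptyset$. The posterior rarely moves a service time across a cut.

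**Lemma 4.2.** *Let $b$ be a cut. W.o.p. the following hold: $G_0(\mathcal M_b)\lesssim\Delta L/n$; at most $C\Delta L$ of the $V_j$ lie in $\mathcal M_b$; and $1\{\sigma_j\le b\}=1\{V_j\le b\}$ for all other $j$. Moreover, if $B$ is a block or $B=(0,b]$, then*
$$\sum_j|G(1_B\mid Y_j)-1_B(V_j)|+\sum_j|K1_B(Y_j)-1_B(V_j)|\prec L.\tag{4.6}$$

*Proof.* For $b>0$ the interval $[b+\Delta,u_b)$ contains no direct observation, so by (4.4) its mass is at most $2\Delta/m$. This proves the first claim. The second is a binomial tail bound, since the $V_j$ are independent of the $U_i$.

Write $Y_j=(z_j,a_j)$. By exponential and Poisson tail bounds, w.o.p. every $j$ satisfies $z_j\le V_j+\Delta$, and also $a_j\ge\lambda_0V_j/2$ if $V_j>\Delta$. In particular $\sigma_j\le z_j\le V_j+\Delta$. If $\Delta<U_i\le V_j$, comparison with the atom at $U_i$ in (3.2) gives
$$\Pi(\sigma_j\le U_i-\Delta)\le N(1-\Delta/U_i)^{a_j}\le Ne^{-\lambda_0\Delta/2}.$$
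Thus w.o.p. $V_j<b-\Delta$ implies $\sigma_j<b$, and $V_j\ge u_b$ implies $\sigma_j>u_b-\Delta\ge b$. This is the third claim.

The first sum in (4.6) is a conditional expectation of $\sum_j|1_B(\sigma_j)-1_B(V_j)|\prec L$. The second has i.i.d. terms in $[0,1]$ with mean $\mathbb P(1_B(S)\ne1_B(S'))$, so (4.5) and Bernstein's inequality apply. ∎

Within a block, the nonlinear part of $Z$ can be linearized.

**Lemma 4.3.** *Let $B$ be a block and $\varphi$ a deterministic Borel function with $|\varphi|\le1_B$. Then*

1. $n\,G|\varphi|\prec n\,G_0|\varphi|+L$;
2. $\sum_j\big(G(\varphi\mid Y_j)-K\varphi(Y_j)\big)^2\prec L$;
3. $\sum_j\big(G(\varphi\mid Y_j)-K\varphi(Y_j)\big)=r\,G\big(1_B(\varphi-P\varphi)\big)+O_\prec(L)$.

*Proof.* We may assume $\varphi\ge0$. Put $q=G_0(B)$ and $\mu=mq$, so that $\mu\asymp nq$. By Lemma 4.2 and Bernstein's inequality, $\beta(B)+\#\{j:\sigma_j\in B\}=nq+O_\prec(\sqrt\mu+L)$. Given $\sigma$, the variable $G(B)$ is beta distributed. Writing it as a ratio of gamma variables yields
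$$nG(B)=nq+O_\prec(\sqrt\mu+L).\tag{4.7}$$
If $\mu\le\Delta^2L$, then by (4.6) and (4.7) each of $nG(B)$, $\sum_jG(1_B\mid Y_j)$ and $\sum_jK1_B(Y_j)$ is $O_\prec(L)$, and the lemma follows. So let $\mu>\Delta^2L$.

*Step 1: isolating the block.* Let $H$ and $H_0$ be the normalized restrictions of $G$ and $G_0$ to $B$. Write $p_H(y)=H(k_y)$ and $\bar k_y=\sup_Bk_y$, and put
$$\mathcal Y=\{y:\mu\,p_{H_0}(y)\ge4\Delta\bar k_y\}.$$
By (2.2), $\int\bar k_y\,dy\lesssim L$, and hence $\int_{\mathcal Y^c}p_{H_0}\lesssim\Delta L/\mu$.

Let $\mathcal J$ be the set of $j$ such that $Y_j\in\mathcal Y$ and $V_j$ lies in $B$ but outside the margins of its endpoints. Put $\ell=\#\mathcal J$ and $U=(U_1,\dots,U_m)$. By Lemma 4.2, w.o.p.
$$\varepsilon:=\mathbb P(j\notin\mathcal J\mid V_j\in B,\,U)\lesssim\Delta L/\mu\le1/\Delta.$$
Binomial tail bounds then give, w.o.p.,
$$\#\{j\notin\mathcal J:V_j\in B\}\lesssim\Delta L,\qquad\ell\lesssim\mu,\qquad\ell=rq+O_\prec(\sqrt\mu+L).\tag{4.8}$$
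Let $\mathcal F$ be the sigma field generated by $U$, $\mathcal J$ and $(Y_j)_{j\notin\mathcal J}$. Given $\mathcal F$, the $Y_j$ with $j\in\mathcal J$ are i.i.d. with a density $p_*\le1_{\mathcal Y}\,p_{H_0}/(1-\varepsilon)$.

By Lemma 4.2 and (4.8), for a large constant $C$ the event
$$\mathcal E=\big\{\sigma_j\in B\text{ for all }j\in\mathcal J,\quad\#\{j\notin\mathcal J:\sigma_j\in B\}\le C\Delta L\big\}$$
holds w.o.p. Under $\Pi(\cdot\mid\mathcal E)$ and given $(\sigma_j)_{j\notin\mathcal J}$, the law of $G$ is proportional to
$$G(B)^\ell\prod_{j\in\mathcal J}p_H(Y_j)\ \mathrm{DP}\Big(\beta+\sum_{j\notin\mathcal J}\delta_{\sigma_j}\Big)(dG).$$
The joint law is this expression times a weight for $(\sigma_j)_{j\notin\mathcal J}$, namely their Pólya urn law multiplied by $\prod_{j\notin\mathcal J}k_{Y_j}(\sigma_j)$ and restricted by the count in $\mathcal E$. Under a Dirichlet process, $G(B)$ and $H$ are independent. Integrating out $G(B)$ and the latent variables therefore gives
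$$\Pi(dH\mid\mathcal E)\propto\prod_{j\in\mathcal J}p_H(Y_j)\ Q(dH).\tag{4.9}$$
Here $Q$ is an $\mathcal F$-measurable mixture of laws $\mathrm{DP}(\sum_{U_i\in B}\delta_{U_i}+\gamma)$, with $\gamma$ a measure on $B$ and $|\gamma|\lesssim\Delta L$.

*Step 2: concentration under $Q$.* Represent $H$ as $\Gamma/|\Gamma|$ with $\Gamma=\Gamma_0+\Gamma_1$. Here $\Gamma_0=\sum_{U_i\in B}W_i\delta_{U_i}$ has standard exponential weights, and given $\gamma$, $\Gamma_1$ is an independent gamma process with shape $\gamma$. For $f\in\{\varphi,1\}$ and measures $\nu,\nu'$ on $B$, put
$$h_f(\nu,\nu')^2=\int\Big(\sqrt{\nu(fk_y)}-\sqrt{\nu'(fk_y)}\Big)^2dy.$$
Since $\int k_y(s)\,dy=1$, the reverse triangle inequality gives
$$\big|\sqrt{\nu f}-\sqrt{\nu'f}\big|\le h_f(\nu,\nu').\tag{4.10}$$

Under the joint law of $U$ and $W$, the variable $\xi=\Gamma_0(fk_y)$ is a sum of $m$ i.i.d. nonnegative terms, with $\mathbb E\xi=\mu H_0(fk_y)$. Rosenthal's inequality gives $\|\xi-\mathbb E\xi\|_p\lesssim(\bar k_y\mathbb E\xi)^{1/2}+\bar k_y$. Also
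$$(\sqrt\xi-\sqrt{\mathbb E\xi})^2\le\min\{|\xi-\mathbb E\xi|,\ (\xi-\mathbb E\xi)^2/\mathbb E\xi\}.$$
Use the first bound if $\mathbb E\xi\le\bar k_y$ and the second otherwise. The left side then has $L^p$ norm $\lesssim\bar k_y$. By Minkowski's inequality, the $U$-measurable quantity
$$x_0=\Delta L+\sum_{f\in\{\varphi,1\}}\mathbb E\big[h_f(\Gamma_0,\mu H_0)^2\mid U\big]$$
satisfies $x_0\prec L$.

Now condition on $\mathcal F$, and write $W_i=|\zeta_i|^2/2$ with $\zeta_i$ standard normal in $\mathbb R^2$. Because $\int k_y(U_i)\,dy=1$, the function $h_f(\Gamma_0,\mu H_0)$ is $2^{-1/2}$-Lipschitz in $\zeta$. By Gaussian concentration it exceeds $\sqrt{x_0}+\sqrt x$ with probability at most $e^{-x}$. Next, $h_f(\Gamma,\Gamma_0)^2\le|\Gamma_1|$, and $|\Gamma_1|>2|\gamma|+2x$ has probability at most $e^{-x}$. Finally,
$$h_f(\mu H,\Gamma)\le\big|\sqrt\mu-\sqrt{|\Gamma|}\big|\le h_1(\Gamma,\mu H_0)$$
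by (4.10). Combining these bounds,
$$Q\big(\mu\,h_f(H,H_0)^2>Cx\big)\le3e^{-x}\qquad(x\ge x_0).\tag{4.11}$$

*Step 3: change of measure.* By Markov's inequality, w.o.p. $U$ is such that (4.4) with exponential weights has conditional probability at least $3/4$. The level sets of $k_y$ are intervals, so integrating (4.4) over them gives
$$\Gamma_0(k_y)\ge\tfrac12\mu\,p_{H_0}(y)-\Delta\bar k_y\ge\tfrac14\mu\,p_{H_0}(y)\qquad(y\in\mathcal Y).$$
Moreover, (4.4) gives $|\Gamma_0|\le3\mu$, and $|\Gamma_1|\le\mu$ with probability tending to one. Hence, for large $n$, the set
$$\mathcal H=\big\{H:\ \mu h_1(H,H_0)^2\le Cx_0,\ \ p_H\ge p_{H_0}/16\text{ on }\mathcal Y\big\}$$
has $Q(\mathcal H)\ge1/2$. For $H\in\mathcal H$ we have $p_*\le32p_H$. Since $\int|p_*-p_{H_0}|\le2\varepsilon$,
$$\int\frac{p_*^2}{p_H}-1=\int\frac{(p_*-p_H)^2}{p_H}\lesssim\int(\sqrt{p_*}-\sqrt{p_H})^2\lesssim\frac{x_0}\mu.$$
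Let $\mathcal L(H)=\prod_{j\in\mathcal J}(p_H/p_*)(Y_j)$. Jensen's inequality for $Q(\cdot\mid\mathcal H)$ and the bound $\ell\lesssim\mu$ give
$$\mathbb E\Big[\Big(\int\mathcal L\,dQ\Big)^{-1}\,\Big|\,\mathcal F\Big]\le2(1+Cx_0/\mu)^\ell\le2e^{C_1x_0}.$$

Let $\mathbf Q$ be the law under which $H\sim Q$ and, given $H$, the $(Y_j)_{j\in\mathcal J}$ are i.i.d. with density $p_H$. Let $\mathcal A$ be an event concerning $H$ and these $Y_j$, possibly depending on $\mathcal F$. By (4.9), $\Pi(\mathcal A\cap\mathcal E)$ is at most $\int1_{\mathcal A}\mathcal L\,dQ/\int\mathcal L\,dQ$, and hence at most the square root of this ratio. The numerator has conditional mean at most $\mathbf Q(\mathcal A)$. By Cauchy–Schwarz,
$$\mathbb P(\mathcal A\cap\mathcal E\mid\mathcal F)\le\big(2e^{C_1x_0}\,\mathbf Q(\mathcal A)\big)^{1/2}.\tag{4.12}$$

*Step 4: conclusion.* Put $\delta_H(y)=H(\varphi\mid y)-K\varphi(y)\in[-1,1]$. Its mean under $p_H$ is exactly linear in $H$:
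$$\int\delta_H\,p_H\,dy=H(\varphi-P\varphi).$$
Since $K\varphi(y)=K1_B(y)\,H_0(\varphi\mid y)$, we have $|\delta_H|\le|H(\varphi\mid\cdot)-H_0(\varphi\mid\cdot)|+1-K1_B$. For $0\le u\le v$ and $0\le u_0\le v_0$,
$$v\,(u/v-u_0/v_0)^2\le8\big[(\sqrt u-\sqrt{u_0})^2+(\sqrt v-\sqrt{v_0})^2\big].$$
Also $\int(1-K1_B)\,p_{H_0}=\mathbb P(S\in B,S'\notin B)/q\lesssim\Delta L/\mu$ by (4.5). Together with $p_H\le2p_{H_0}+2(\sqrt{p_H}-\sqrt{p_{H_0}})^2$, these bounds give
$$\int\delta_H^2\,p_H\lesssim h_\varphi(H,H_0)^2+h_1(H,H_0)^2+x_0/\mu.$$

Apply (4.10), (4.11) and then, given $H$, Bernstein's inequality. For $x\ge x_0$, with $\mathbf Q$-probability at least $1-9e^{-x}$,
$$\begin{gathered}
\mu H\varphi\le2\mu H_0\varphi+Cx,\qquad|H(\varphi-P\varphi)|\le C\sqrt{x/\mu},\\
\sum_{j\in\mathcal J}\delta_H(Y_j)^2\le Cx,\qquad\Big|\sum_{j\in\mathcal J}\delta_H(Y_j)-\ell H(\varphi-P\varphi)\Big|\le Cx.
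\end{gathered}\tag{4.13}$$
Take $x=(C_1+2)x_0\prec L$. Since $x_0\ge L$, (4.12) shows that (4.13) holds w.o.p.

Claim 1 now follows from (4.7). For $j\in\mathcal J$ we have $G(\varphi\mid Y_j)=G(1_B\mid Y_j)H(\varphi\mid Y_j)$. For the other $j$ we use $\varphi\le1_B$. Then (4.6) and (4.8) give
$$\sum_j\big|G(\varphi\mid Y_j)-K\varphi(Y_j)-1\{j\in\mathcal J\}\delta_H(Y_j)\big|\prec L.$$
This proves claim 2. It also proves claim 3, because by (4.7), (4.8) and (4.13),
$$(\ell-rG(B))\,H(\varphi-P\varphi)\prec(\sqrt\mu+L)\sqrt{L/\mu}\lesssim L.\qquad∎$$

We now drop the assumption $\rho<\infty$. Put $\varphi_I=J^{-1}1_I$ and
$$M(\varphi)=\frac1{\sqrt n}\Big[\sum_{i\le m}\varphi(U_i)+\sum_{j\le r}K\varphi(Y_j)-nG_0\varphi\Big].$$
For fixed $m$ this is a sum of independent centred variables. For $m=m_n$ and deterministic $\varphi$ it is a sum of martingale differences, one for each departure. In both cases Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) gives $\|M(\varphi)\|_p\lesssim\|\varphi\|_2+n^{1/p-1/2}\|\varphi\|_p$ for $p\ge2$. So if a deterministic operator $T$ has norm at most $\tau$ on $L^2(G_0)$ and $L^p(G_0)$, every interval $I$ satisfies
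$$\|M(T1_I)\|_p\lesssim\tau\,(G_0(I)+1/n)^{1/2}.\tag{4.14}$$

**Theorem 4.4.** *For admissible $m$ and $I\in\mathcal I_n$ there is a deterministic Borel function $\psi_I$ with $\sup|\psi_I|\prec1$ and $\|\psi_I-\varphi_I\|_2\prec n^{-1/3}$ such that*
$$\sqrt n\,(G-G_0)(I)=M(\varphi_I)+Z(\psi_I)+O_\prec(n^{-1/6}),\tag{4.15}$$
$$\sum_j\big(G(\psi_I\mid Y_j)-K\psi_I(Y_j)\big)^2\prec L.\tag{4.16}$$
*Consequently, for every $\epsilon>0$, almost surely $\Pi_n\big(\sup_t|G(t)-G_0(t)|>n^{-1/2+\epsilon}\big)\to0$.*

*Proof.* We construct $\psi_I$, with $|\psi_I|\le1+|\varphi_I|$ and $\sup|\psi_I|\prec1$, that satisfies (4.16) and
$$\|J\psi_I-1_I\|_p\prec(L/n)^{1/p}\qquad(1\le p\le2),\tag{4.17}$$
$$\sqrt n\,Z(\psi_I)=nG(I)-\sum_i\psi_I(U_i)-\sum_jK\psi_I(Y_j)+O_\prec(L).\tag{4.18}$$
If $r\le L$, or if $I$ is $\emptyset$ or $(0,\infty)$, the choice $\psi_I=1_I$ works.

Otherwise $\rho<\infty$, and there is a block $B=(b,b']$ with $(0,b]\subset I\subset(0,b']$. By Lemma 4.1, all moments of the $\varphi_I$ are uniformly bounded. So there are levels $\tau_n\prec1$ with $\|\varphi_I1\{|\varphi_I|>\tau_n\}\|_2\le1/n$ for all $I$ and $m$. Fix a Borel version of $\varphi_I$ and put
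$$\eta=\varphi_I1_B1\{|\varphi_I|\le\tau_n\},\qquad\psi_I=1_{(0,b]}+\eta.$$
We have
$$|J(1_B\varphi_I)-1_BJ\varphi_I|(S)\le\mathbb E\big[\,|\varphi_I(S')|\,|1_B(S')-1_B(S)|\ \big|\ S\big].$$
By (4.5) and Hölder's inequality with an arbitrarily high moment of $\varphi_I$,
$$\|J\eta-1_{B\cap I}\|_p\prec(L/n)^{1/p}\qquad(1\le p\le2).$$
The same bound holds for $J1_{(0,b]}-1_{(0,b]}$, which proves (4.17).

Apply (4.6) to $(0,b]$ and Lemma 4.3 to $\eta/\tau_n$. This gives (4.16) and
$$\sum_j\big(G(\psi_I\mid Y_j)-K\psi_I(Y_j)\big)=rG\big(1_B(\eta-P\eta)\big)+O_\prec(L).$$
Next,
$$nG\psi_I-rG\big(1_B(\eta-P\eta)\big)=nG(I)+nG(e),\qquad e=1_B(J\eta-1_I).$$
Since $\sup|e|\prec1$ and $G_0|e|\prec L/n$, claim 1 of Lemma 4.3 gives $nG|e|\prec L$. The terms involving $\alpha$ in $\sqrt nZ(\psi_I)$ are $O_\prec(1)$, so (4.18) follows.

Lemma 4.1 and (4.17) give $\|\psi_I-\varphi_I\|_p\prec(L/n)^{1/p}$ for $1<p\le2$. Taking $p$ close to one gives $\|\psi_I-\varphi_I\|_1\prec L/n$. By Rosenthal's inequality for nonnegative variables, the sum
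$$\sum_i|\psi_I-\varphi_I|(U_i)+\sum_jK|\psi_I-\varphi_I|(Y_j)$$
has $L^p$ norm $\lesssim n\|\psi_I-\varphi_I\|_1+n^{1/p}$ for every $p$, so it is $O_\prec(L)$. We may therefore replace $\psi_I$ by $\varphi_I$ on the right of (4.18). Since $G_0\varphi_I=G_0(I)$, this is (4.15).

Finally, $M(\varphi_I)\prec1$ by (4.14) and $Z(\psi_I)\prec1$ by (3.4). A union bound over $\mathcal I_n$ and monotonicity give $\sup_t|G(t)-G_0(t)|\prec n^{-1/2}$. The last claim follows by Markov's inequality and Borel–Cantelli. ∎

### 4.3 Posterior normality

By Lemma 3.1, $Z$ is close to normal once $\Omega$ is close to a constant. Write $\Omega(\cdot,\cdot)$ for the symmetric bilinear form of $\Omega$.

**Lemma 4.5.** *For admissible $m$ and $I,I'\in\mathcal I_n$,*
$$\Omega(\psi_I,\psi_{I'})=\Sigma_{m/n}(1_I,1_{I'})+O_\prec(n^{-1/3}).$$

*Proof.* Let $\psi=\psi_I\pm\psi_{I'}$. The definitions give
$$N\,G\psi=\beta\psi+\sum_jG(\psi\mid Y_j)+\sqrt n\,Z(\psi),$$
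$$n\,\Omega(\psi)=\beta\psi^2+\sum_jG(\psi\mid Y_j)^2-N(G\psi)^2+\sqrt n\,Z(\psi^2).$$
By (3.4), both $Z(\psi)$ and $Z(\psi^2)$ are $O_\prec(1)$. By (4.16) and Cauchy–Schwarz, replacing $G(\psi\mid Y_j)$ by $K\psi(Y_j)$ changes either sum by $O_\prec(\sqrt{nL})$. Hoeffding's inequality for the resulting i.i.d. sums gives
$$\Omega(\psi)=G_0(\psi J\psi)-(G_0\psi)^2+O_\prec(n^{-1/3}).$$
Use $\|\psi_I-\varphi_I\|_2\prec n^{-1/3}$ and polarize. ∎

Weak convergence in $\ell^\infty(0,\infty)$, the bounded functions with the supremum norm, is understood as in van der Vaart and Wellner (1996). For bounded $h$ with $G_0h=0$, put $dG_{n,h}=(1+h/\sqrt n)\,dG_0$. An estimator $\tilde G_n$ is *regular* if, under $(\lambda_0,G_{n,h})$, the sequence $\sqrt n(\tilde G_n-G_{n,h})$ has a tight weak limit that does not depend on $h$.

**Theorem 4.6.** *Let $\lambda_0>0$, let $G_0$ be any probability distribution on $(0,\infty)$, and let $X_0$ be any initial state. Take any prior as in Section 3. There is a tight centred Gaussian element $\mathbb G$ of $\ell^\infty(0,\infty)$ with*
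$$\operatorname{Cov}(\mathbb G(s),\mathbb G(t))=G_0\big(1_{(0,s]}\,J_\theta^{-1}1_{(0,t]}\big)-G_0(s)G_0(t),\qquad\theta=\min(\rho,1),$$
*for which the following hold.*

*(i) For almost all data sequences, the posterior law of $\sqrt n(G-\hat G_n)$ converges weakly in $\ell^\infty(0,\infty)$ to the law of $\mathbb G$.*

*(ii) The sequence $\sqrt n(\hat G_n-G_0)$ converges weakly in $\ell^\infty(0,\infty)$ to $\mathbb G$.*

*(iii) The estimator $\hat G_n$ is regular. Every regular estimator, even one that uses $\lambda_0$, has a limit distributed as $\mathbb G$ plus an independent random element.*

*Proof.* We first pass from $\mathcal I_n$ to all $t$. Let $I\subset I'$ be members of $\mathcal I_n$ with $G_0(I'\setminus I)\le1/n$. Then $M(\varphi_{I'}-\varphi_I)\prec n^{-1/2}$ by (4.14), and $Z(\psi_{I'}-\psi_I)\prec n^{-1/6}$ by Lemma 4.5 and (3.4). Thus (4.15) gives $G(I'\setminus I)\prec n^{-2/3}$, and
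$$\sup_t\big|\sqrt n(G-G_0)(t)-M(\varphi_{I_t})-Z(\psi_{I_t})\big|\prec n^{-1/6}.$$
Since $\Pi Z=0$, taking posterior means yields
$$\sup_t\big|\sqrt n(\hat G_n-G_0)(t)-M(\varphi_{I_t})\big|+\Pi\Big[\sup_t\big|\sqrt n(G-\hat G_n)(t)-Z(\psi_{I_t})\big|\Big]\prec n^{-1/6}.\tag{4.19}$$
From now on $m=m_n$. The left side of (4.19) tends to zero almost surely, so it suffices to study the processes $Z(\psi_{I_t})$ and $M(\varphi_{I_t})$.

We use the following chaining bound. Let $p\ge2$, and suppose that a process $\xi$ on $\mathcal I_n$ satisfies
$$\|\xi_I-\xi_{I'}\|_p\le\tau\big(|G_0(I)-G_0(I')|+1/n\big)^{2/p}.\tag{4.20}$$
The metric $(|G_0(I)-G_0(I')|+1/n)^{2/p}1\{I\ne I'\}$ has packing numbers $O(\epsilon^{-p/2})$, uniformly in $n$. Theorem 2.2.4 of van der Vaart and Wellner (1996) therefore gives, for $\delta\le1$,
$$\mathbb E\max\big\{|\xi_I-\xi_{I'}|:|G_0(I)-G_0(I')|\le\delta\big\}\lesssim\tau\,(\delta+1/n)^{2/(3p)}.\tag{4.21}$$
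With $\tau$ bounded, this is asymptotic equicontinuity of $t\mapsto\xi_{I_t}$ for the totally bounded semimetric $|G_0(s)-G_0(t)|$. Together with convergence of the finite-dimensional distributions, it implies weak convergence to a tight limit (ibid., Theorems 1.5.4 and 1.5.7).

(i) By Lemma 4.5, almost surely for large $n$,
$$\max_{I,I'}\big\|\Omega(\psi_I,\psi_{I'})-\Sigma_{\theta_n}(1_I,1_{I'})\big\|_{L^8(\Pi_n)}\le n^{-1/4}.$$
Fix a data sequence with this property and with $\theta_n\to\theta$. With $x=|G_0(I)-G_0(I')|$, (3.4) gives
$$\|Z(\psi_I)-Z(\psi_{I'})\|^2_{L^{16}(\Pi_n)}\lesssim x+n^{-1/4}\lesssim(x+1/n)^{1/4}.$$
This is (4.20) with $p=16$.

For a finite sum $f=\sum_lc_l1_{(0,t_l]}$, put $\psi=\sum_lc_l\psi_{I_{t_l}}$ and $v=\Sigma_\theta(f,f)$. Since $J_\vartheta^{-1}$ is norm continuous in $\vartheta$, we have $\Pi_n|\Omega(\psi)-v|\to0$. By (3.3), the characteristic function $\chi_n(u)=\Pi_ne^{iuZ(\psi)}$ satisfies
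$$|\chi_n'(u)+uv\chi_n(u)|\le|u|\,\Pi_n|\Omega(\psi)-v|.$$
Integration gives $\chi_n(u)\to e^{-vu^2/2}$. This proves (i), including the existence of $\mathbb G$.

(ii) The functions $\varphi_I=J_{\theta_n}^{-1}1_I$ depend on the data through $\theta_n$. To remove this dependence, expand for $\vartheta$ near $\theta$:
$$J_\vartheta^{-1}=\sum_{k\ge0}(\theta-\vartheta)^kR_k,\qquad R_k=\big(J_\theta^{-1}(\mathrm{id}-P)\big)^kJ_\theta^{-1}.$$
By Lemma 4.1, the norms of $R_k$ on $L^2$ and $L^4$ are at most $C^{k+1}$. By (4.14), the process $M(R_k1_I)$ satisfies (4.20) with $p=4$ and $\tau\lesssim C^{k+1}$. It vanishes at $I=\emptyset$, so $\mathbb E\max_I|M(R_k1_I)|\lesssim C^{k+1}$ by (4.21). For small $\delta$, on the event $|\theta_n-\theta|\le\delta$, the terms with $k\ge1$ are therefore bounded uniformly in $I$ by a variable of mean $O(\delta)$. By Lemma 2.1 they vanish in probability.

The remaining process $M(J_\theta^{-1}1_{I_t})$ is asymptotically equicontinuous by (4.21). For each $t$ it differs from $M(J_\theta^{-1}1_{(0,t]})$ by $O(n^{-1/2})$ in $L^2$. For fixed $\varphi\in L^2(G_0)$, the martingale $M(\varphi)$ has predictable variance
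$$\theta_n\operatorname{Var}\varphi(S)+(1-\theta_n)\operatorname{Var}K\varphi(Y)\ \longrightarrow\ G_0(\varphi J_\theta\varphi)-(G_0\varphi)^2.$$
Its unscaled increments have one of two fixed square-integrable conditional laws, so Lindeberg's condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1), applied with $\varphi=J_\theta^{-1}f$, gives the limit $\mathcal N(0,\Sigma_\theta(f,f))$. This proves (ii).

(iii) Put $\langle f,h\rangle=G_0(fJ_\theta h)$. By (2.3), Lemma 2.1 and the strong law, the log likelihood ratio of $G_{n,h}$ to $G_0$ is
$$\sum_{i\le m_n}\log\Big(1+\frac{h(U_i)}{\sqrt n}\Big)+\sum_{j\le r_n}\log\Big(1+\frac{Kh(Y_j)}{\sqrt n}\Big)=M(h)-\tfrac12\langle h,h\rangle+o_{\mathbb P}(1).$$
The experiment is thus locally asymptotically normal. The derivative of the parameter is
$$\sqrt n(G_{n,h}-G_0)(t)=G_0(h1_{(0,t]})=\big\langle J_\theta^{-1}1_{(0,t]}-G_0(t),\,h\big\rangle.$$
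By the proof of (ii), $\sqrt n(\hat G_n-G_0)$ and $M(h)$ are jointly asymptotically normal, and this derivative is their limiting covariance. Le Cam's third lemma shows that $\hat G_n$ is regular.

The convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) states that the limit of a regular estimator is the sum of two independent elements, one of them centred Gaussian with covariance given by the inner products of the functions representing the derivative. Here these functions are $J_\theta^{-1}1_{(0,t]}-G_0(t)$, and their inner products are the covariances of $\mathbb G$. ∎

The theorem justifies credible bands and contains posterior normality of the transform $g(z)=\int e^{-zs}G(ds)$.

**Corollary 4.7.** *(i) Suppose $G_0$ is not a point mass, let $0<\gamma<1$, and let $\varrho_n$ be the posterior $\gamma$-quantile of $\sup_t|G(t)-\hat G_n(t)|$. The probability that the band $\hat G_n\pm\varrho_n$ contains $G_0$ tends to $\gamma$.*

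*(ii) Let $\hat g_n$ be the transform of $\hat G_n$. For every $G_0$ and almost all data sequences, the posterior law of $\sqrt n(g-\hat g_n)$ converges in the supremum norm on $(0,\infty)$ to a centred Gaussian law with covariance $\Sigma_\theta(e^{-u\,\cdot},e^{-v\,\cdot})$.*

*Proof.* The norm of a nonzero tight centred Gaussian element has a continuous distribution function (Tsirelson, 1975), so (i) follows from parts (i) and (ii) of Theorem 4.6. For (ii), write $g(z)=\int_0^\infty ze^{-zt}G(t)\,dt$. This linear map is a contraction for the supremum norm, and Fubini's theorem gives the covariance. ∎

**Remark.** Since $\theta\le J_\theta\le1$,
$$\operatorname{Var}_{G_0}f\le\Sigma_\theta(f,f)\le\theta^{-1}\operatorname{Var}_{G_0}f.$$
The upper bound is the variance obtained by discarding the indirect observations. It is strict whenever $\rho<1$ and $\operatorname{Var}_{G_0}f>0$, because $K$ is injective: $K\varphi(z,0)=0$ for almost all $z$ forces $\int_{(0,z]}\varphi\,dG_0=0$ for all $z$.

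In particular, the variance in Corollary 4.7(ii) is at most $1/(4\theta)$ at every argument. By comparison, the variance in Theorem 4.7 of von Rohrscheidt and Wichelhaus (2017b) contains the term
$$\mathbb E(1-z/\lambda_0)^{2A_1}=\int e^{sz(z-2\lambda_0)/\lambda_0}\,G_0(ds).$$
This is unbounded in $z$ for every $G_0$, and infinite for all $z>2\lambda_0$ when $G_0$ has no exponential moment.

Under a moment condition the result carries over to the stationary waiting time. Put $f=\lambda(1-G)\in L^1(0,\infty)$. If $\int f<1$, the Pollaczek–Khinchine formula gives the waiting time law as
$$\mathcal W(f)=\Big(1-\int f\Big)\sum_{k\ge0}f^{*k},\qquad f^{*0}=\delta_0.$$
Otherwise set $\mathcal W(f)=0$. Let $\hat f_n=\hat\lambda_n(1-\hat G_n)$.

**Corollary 4.8.** *Suppose that $\rho<1$, that $G_0$ has a finite moment of some order $\kappa>4$, and that $\int s\,\alpha(ds)<\infty$. For almost all data sequences, the posterior law of $\sqrt n(\mathcal W(f)-\mathcal W(\hat f_n))$ converges weakly to a centred Gaussian law on the finite signed measures with the total variation norm.*

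*Proof.* Choose $\epsilon>0$ with $(\kappa-1)(1/6-2\epsilon)>1/2$, and put $s_n=n^{1/6-2\epsilon}$. By (4.19), (3.4) and Lemma 4.5, almost surely for large $n$ and all $t$,
$$\sqrt n\,\Pi_n|G(t)-\hat G_n(t)|\lesssim(1-G_0(t))^{1/2}+n^{-1/6+\epsilon}.$$
The first term is integrable in $t$, and the integral of the second over $(0,s_n)$ tends to zero. For $t>s_n$ we use $\Pi_n|G(t)-\hat G_n(t)|\le2(1-\hat G_n(t))$. No latent service time exceeds its interdeparture time, so (3.2) and the strong law give
$$\int_{s_n}^\infty(1-\hat G_n(t))\,dt\le\frac1n\Big(\int s\,\alpha(ds)+s_n^{1-\kappa}\sum_{i\le n}D_i^\kappa\Big)=o(n^{-1/2}).$$
Hence $\limsup_n\sqrt n\int_R^\infty\Pi_n|G-\hat G_n|\,dt\to0$ as $R\to\infty$, and Theorem 4.6(i) also holds in $L^1(0,\infty)$.

The last display with $s_n$ replaced by a constant, together with Theorem 4.4, gives $\hat f_n\to\lambda_0(1-G_0)$ in $L^1$. The limit has norm $\rho<1$. Since $\Lambda_n/n\to1$, Section 3.1 shows that the posterior law of $\sqrt n(f-\hat f_n)$ converges in $L^1$ to the law of $\lambda_0\big(\zeta(1-G_0)-\mathbb G\big)$, where $\zeta$ is standard normal and independent of $\mathbb G$. On the open unit ball of $L^1$, the map $\mathcal W$ is given by a convergent power series in the convolution algebra of finite measures. It is therefore continuously Fréchet differentiable, and the delta method applies. ∎
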